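# Scaling Out Multi-NUMA VM Scheduling: Stable Cluster Sizes of Periodic Workloads and the Limits of Mean Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned virtual machine (VM) schedulers are trained on one cluster size and then used on others. Chan et al. proposed such a scheduler, SPANE, for first-in-first-out allocation on multi-NUMA physical machines (PMs), and suggested that good strategies might converge as the cluster grows. We examine this question in the worst case, for periodic workloads whose requests are replicated in exact proportion to the number of PMs. A replication factor is *stable* if some schedule keeps all waits bounded. We prove that a set of factors is the stable set of a workload if and only if it is closed under multiples and, written in unary, is recognizable in nondeterministic logarithmic space. Two resource types suffice. Thus one workload is stable exactly when the number of PMs is composite, and stability at all sizes m ≥ 2 is undecidable. We also construct a workload on which size-specific SPANE networks keep every wait below 5 on two infinite families of sizes, while every single network has linearly growing expected waits throughout one of the families. The constructions use many VM types and allow no spare PMs.

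## I. Introduction

Cloud providers resize their clusters as demand changes, and retraining a scheduler for every size is expensive. It is therefore useful to know what good performance at one size implies about another.

Chan et al. [1] formulated the Dynamic VM Allocation problem in Multi-NUMA PM (DVAMP), in which VMs must start in arrival order and the objective is total wait time. Their network, SPANE, summarizes the cluster by the mean of its PM embeddings, so one set of weights applies to any number m of PMs. Models trained at m = 5 also did well at m = 6, 7 and 8. The authors asked how optimal strategies relate to cluster size, and raised the possibility that they converge.

A fixed periodic trace causes no waiting on a large enough cluster, so demand has to grow with m for this question to have content. We use the most regular growth possible: a cluster k times larger receives k copies of every request. Load per PM, arrival times and lifetimes stay the same.

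Even then, the behavior of the optimum can encode a computation on the cluster size. The cause is the shared queue. One blocked VM delays every later request, and this lets a workload force all PMs to make the same choice.

**Contributions.** For periodic workloads under this scaling, we prove the following.

1) An exact characterization of the possible sets of stable scales. They are the sets that are closed under multiples and whose unary encodings lie in NL. Consequently, stability at all sizes m ≥ 2 is undecidable. Section III proves necessity and Section IV gives the construction.

2) An exact characterization of the stable sets that can occur with a constant-factor throughput loss at every unstable scale. They are the eventually periodic sets closed under multiples. The proof is in the same two sections.

3) A lower bound on size transfer. Take any two even cluster sizes, neither dividing the other. There is a workload on which each has a SPANE network with all waits below 5, but no network keeps the expected waits bounded on both. This holds for any width, depth or precision, provided the policy has no memory and is told neither m nor the time. Section V gives the proof.

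## II. Problem Statement and Formulation

### A. System Model

**Definition 1 (DVAMP [1]).** A cluster has m PMs, each with two NUMA nodes of capacity $(R_1,\dots,R_D)$. Request $v_j$ has an arrival time $at_j$, a lifetime $lt_j\ge1$ and a nonzero demand vector $\mathbf r_j\ge0$. All these data are integers.

If $r_j^{d_{div}}\ge c_{div}$, the VM is *split* and takes $\mathbf r_j/2$ on each node of one PM. Otherwise it takes $\mathbf r_j$ on one node.

A *schedule* chooses placements and start times with $at_j\le st_j\le st_{j+1}$. VM $v_j$ is active during $[st_j,st_j+lt_j)$, and no node may exceed its capacity. The *wait* of $v_j$ is $st_j-at_j$. We write $OPT(n)$ for the least total wait on the first n requests.

**Lemma 1.** The following operations preserve feasibility:

(a) rounding all start times down;

(b) enlarging the gaps $st_{j+1}-st_j$ while keeping the placements.

*Proof.* (a) Order and arrival constraints are preserved. The VMs active at integer time t after rounding were all active just before time t+1 originally. (b) Utilization rises only when a VM starts. If $v_i$, with $i<j$, is active when $v_j$ starts in the new schedule, the same was true in the old one. ∎

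*Remark 1.* The formulation in [1] orders start times strictly, while its lower-bound instance starts many VMs at once. We allow ties. By Lemma 1(b), adding $1-2^{-j}$ to $st_j$ removes them, so the existence of a schedule with bounded waits does not depend on this convention. By Lemma 1(a), we use integer start times throughout.

### B. Scaling a Workload

**Definition 2 (Periodic workload).** A workload $\mathcal W$ consists of node capacities, a split rule, a base size $m_0$, an integer period P, and a list of $w\ge1$ requests arriving in $[0,P)$. The list repeats every P time units. At *scale* $k\in\mathbb N=\{1,2,\dots\}$, the cluster has $m=km_0$ PMs and each request is replaced by k consecutive copies.

**Definition 3 (Stability).** Scale k is *stable* if some schedule has bounded waits. The set of stable scales is $S(\mathcal W)$.

Let $f_N$ be the first start time in period $N=0,1,\dots$. The *slowdown* of a schedule is $\liminf_N f_N/(NP)$. The workload has a *uniform gap* if, for some $\varepsilon>0$, every schedule at every unstable scale has slowdown at least $1+\varepsilon$.

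Schedules here may know the future and may idle. We call $S\subseteq\mathbb N$ an *NL-set* if $\{1^k:k\in S\}$ is recognizable in nondeterministic logarithmic space.

### C. Mean-Pooled Policies

A policy is *greedy* if it starts the VM at the head of the queue as soon as that VM fits somewhere.

**Definition 4 (SPANE network [1]).** A shared network embeds the utilization of each PM. A second shared network scores the two actions of a PM from three inputs: its embedding, the mean of all embeddings, and the demand of the head VM. The policy is greedy and takes a feasible action of highest score.

The value module of SPANE does not affect the choice, so we omit it.

**Definition 5 (Mean-pooled policy).** Describe a decision by the utilization of the chosen PM and, for an unsplit VM, the chosen node. A greedy policy is *mean-pooled* if the distribution of its decision, given the whole past, depends only on the demand of the head VM and the empirical distribution of PM utilizations.

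*Remark 2.* Every SPANE network with uniform tie-breaking is mean-pooled, as are its softmax and ε-greedy versions. Section V also treats ties broken by lowest index.

## III. Constraints on the Stable Scales

**Lemma 2.** For every workload, $S(\mathcal W)$ is an NL-set closed under multiples. At any fixed unstable scale, $OPT(n)=\Omega(n^2)$.

At a stable scale, $OPT(n)=O(n)$ by definition, so there is no intermediate growth rate.

*Proof.* Running a identical copies of a schedule side by side gives a schedule at scale ak with the same waits. This proves closure under multiples.

The *content* of a PM lists its VMs with their types, nodes and remaining lifetimes. The number of possible contents does not depend on k. Define a graph $\Gamma_k$ as follows.

- A vertex records the number of PMs with each content, and the position of the next request among the wk requests of a period.
- An edge either advances time by one unit or starts the next request in a feasible place. Arrival times are ignored.
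- A time step has weight 1. Starting the last request of a period has weight −P. Other starts have weight 0.

The number $|\Gamma_k|$ of vertices is polynomial in k. We claim that k is stable if and only if $\Gamma_k$ has a cycle of weight at most 0.

Such a cycle cannot consist of time steps alone. It therefore serves some number $a\ge1$ of whole periods in at most aP time steps. Follow it repeatedly from a period boundary, discarding the VMs present initially. By Lemma 1(b), pad each repetition to exactly aP time steps. Then $st_j-at_j$ is periodic in j, and a constant delay makes it nonnegative. Hence k is stable.

Suppose instead that every cycle has weight at least 1. A schedule of the first N periods is a walk with at least N edges. It decomposes into simple cycles and a path of fewer than $|\Gamma_k|$ edges. Its weight is therefore at least
$$N/|\Gamma_k|-1-P|\Gamma_k|.$$
This weight equals the elapsed time minus NP. So every VM of period N waits $\Omega(N)$, and $OPT(n)=\Omega(n^2)$.

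Finally, a cycle of length at most $|\Gamma_k|$ can be guessed and weighed using $O(\log k)$ bits. ∎

**Lemma 3.** If $\mathcal W$ has a uniform gap, then $S(\mathcal W)$ is eventually periodic.

*Proof.* Let ℓ be the largest lifetime, and fix N with $\ell/(NP)<\varepsilon$. Call k *good* if, ignoring arrival times, N periods can be started in order on an empty cluster at times in $[0,NP]$.

A stable scale is good. The bounded integers $f_t-tP$ cannot increase strictly along $t=0,N,2N,\dots$, so $f_{t+N}-f_t\le NP$ for some t.

A good scale is stable. Begin at time NP and repeat the N-period schedule every $NP+\ell$ time units. This respects arrivals and has slowdown below $1+\varepsilon$, which is impossible at an unstable scale.

For integers $0=\theta_0\le\theta_1\le\dots\le\theta_{Nw}=NP$, let $S_\theta$ be the set of scales with an N-period schedule in which all copies of the i-th request start in $[\theta_{i-1},\theta_i]$, for every i. The good scales are the union of the finitely many sets $S_\theta$.

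Each $S_\theta$ is closed under addition: run two schedules side by side and sort identical copies by start time. A nonempty set closed under addition contains all large multiples of its greatest common divisor, so it is eventually periodic. The same then holds for the finite union. ∎

## IV. Workloads with Prescribed Stable Scales

We first express the target set by linear inequalities. We then turn these into rules that each node checks separately, and enforce the rules with VM requests.

### A. Linear Systems

**Definition 6 (Linear system).** A linear system has a *depth* $h\in\{1,2\}$, finitely many *registers*, and $J\ge1$ *cases*. Each case is a finite list of non-strict homogeneous linear inequalities with integer coefficients. The unknowns are k and the register values at h consecutive steps.

A *run at scale k* is an infinite sequence of register vectors with entries in $\{0,\dots,k\}$, in which every h consecutive vectors satisfy some case. No initial condition is imposed.

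**Lemma 4.** Let S be closed under multiples.

(a) If S is an NL-set, some system of depth 2 has a run exactly at the scales in S.

(b) If S is eventually periodic, some system of depth 1 does.

*Proof of (a).* We use the theorem that NL is the class of languages accepted by two-way nondeterministic multihead finite automata [2]. On input $1^n$, a head position is a counter in $\{0,\dots,n\}$ together with one control bit for the right endmarker. So S is accepted by a nondeterministic machine with a finite control and finitely many such counters, all initially 0. A step may change counters by ±1, and may require a counter to be $=0$, $\ge1$, $=n$ or $\le n-1$.

We make three changes to this machine.

1. It begins by increasing a new counter from 0 until that counter equals n.
2. It keeps a clock made of further counters. Every step increments one clock digit, resets the less significant digits, and preserves the rest. There are polynomially many configurations, so a fixed number of digits accommodates a shortest accepting computation for every $n\ge1$.
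3. An accepting state allows a *restart*. This step, exempt from item 2, resets the control and all counters, including the clock.

Introduce a register u that never changes, and store a counter value ν as $x=\nu u$. With primes marking new values, the changes become $x'=x\pm u$. The four tests become $x=0$, $x\ge u$, $x=k$ and $x+u\le k$. Each control state has a register, equal to k in that state and 0 otherwise. Each possible step now gives one case.

To exclude $u=0$, add a register y. Replace every case by two, both requiring $6y\ge k$, and requiring respectively
$$y'=2y\qquad\text{or}\qquad y\le 3y'\le y+2u. \tag{1}$$

Consider a run at scale k. If $u=0$, the positive integer y is doubled or divided exactly by 3 at each step. Some value must repeat, which gives $2^a=3^b$ with $a+b>0$. This is impossible, so $u\ge1$.

Every step other than a restart then increases the clock lexicographically, so there are infinitely many restarts. Consider two consecutive ones. The opening count between them succeeds only if u divides k. The remaining steps form an accepting computation on $n=k/u$. Hence $k/u\in S$, and so $k\in S$.

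Conversely, let $k\in S$. Take $u=1$ and repeat a shortest accepting computation. Start with $y=k$. Set $y'=2y$ when $2y\le k$, and $y'=\lceil y/3\rceil$ otherwise. This satisfies (1) and keeps $k/6\le y\le k$. ∎

*Proof of (b).* Suppose that membership in S has period Π from N onward. Every $s\in S$ lies in $s\mathbb N\subseteq S$. If $s\ge N$, put $g=\gcd(s,\Pi)$. The multiples of s meet every residue modulo Π that is divisible by g, so $s\in\{k\ge N: g\mid k\}\subseteq S$.

Thus S is a finite union of sets $\{n_0,n_0+g,n_0+2g,\dots\}$ with $g\mid n_0$. Such a set is generated under addition by its elements $n_i<2n_0$, and is described by the case $k=\sum_i n_ix_i$. For empty S, use the single case $k\le0$. ∎

### B. Local Rules

We work with 2k identical *bins*, which can be realized in two ways.

- **Node version.** Take $m_0=1$ and split no VM. The bins are the NUMA nodes.
- **PM version.** Take $m_0=2$, split every VM, and double all demands given below. The bins are the PMs.

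A *state* on p Boolean variables assigns a vector in $\{0,1\}^p$ to each bin, so that each variable equals 1 on exactly k bins. A *rule* is a set $\Phi\subseteq\{0,1\}^{hp}$. A window of h consecutive states *obeys* Φ if, at every bin, the concatenation of its h vectors lies in Φ.

**Lemma 5.** For every linear system there are $p\ge2$, pairwise disjoint rules $\Phi_1,\dots,\Phi_J$ independent of k, and a decoding of states into register vectors, such that:

(a) a window that obeys $\Phi_j$ decodes to vectors satisfying case j;

(b) every run is the decoding of a state sequence in which each window obeys some rule.

*Proof.* Introduce a *side* variable σ. For any variable y, let $y^+$ be the set of bins with $\sigma=y=1$, and $y^-$ the set with $\sigma=y=0$. Since σ and y each equal 1 on k bins, $|y^+|=|y^-|$. Call this number the *value* of y. Any two sets of equal size, one on each side, arise in this way. The value of σ is k.

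Use one variable per register, decoded by its value. Add *selector* variables $e_1,\dots,e_J$. Rule $\Phi_j$ requires σ to be the same throughout the window. In the newest state it requires
$$e_j=\sigma,\qquad e_i=1-\sigma\quad(i\ne j). \tag{2}$$
This makes the rules disjoint.

By moving and repeating terms, write each inequality of case j as $\sum_i a_i\le\sum_l b_l$, where every term is the value of a variable in the window. For this inequality, introduce variables $z_{il}$, read in the newest state. Rule $\Phi_j$ also requires that:

- $a_i^+\subseteq\bigcup_l z_{il}^+$ for each i;
- for each l, the sets $z_{il}^-$ are disjoint subsets of $b_l^-$.

Each bin can check these conditions separately. Together they give
$$\sum_i|a_i^+|\le\sum_{i,l}|z_{il}^+|=\sum_{i,l}|z_{il}^-|\le\sum_l|b_l^-|,$$
which proves (a).

For (b), fix σ and represent the register values arbitrarily. For each window, choose a satisfied case and set the selectors by (2). For each inequality of that case, inject the disjoint union of the $a_i^+$ into the disjoint union of the $b_l^-$. Let $z_{il}^+$ be the part of $a_i^+$ mapped into $b_l^-$, and let $z_{il}^-$ be its image. Set all unused variables equal to σ. ∎

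### C. Testing a Rule

Let $q=hp$, $c=q2^q+q+2$ and $B=c+1$. We write sizes in base B. There is one digit for a symbol ∗, one for each $i\in[q]$, and one for each $\alpha\in\{0,1\}^q$. Their place values $\beta_*,\beta_i,\beta_\alpha$ are the first $1+q+2^q$ powers of B, starting from 1. Let Z be the next power.

A bin has capacity $2c+1$ in resource 2. In resource 1 its capacity is
$$C=cZ+\beta_*+\sum_i\beta_i+q\sum_\alpha\beta_\alpha .$$

A *resident* of type $(i,v)$ records that coordinate i has value $v\in\{0,1\}$ in its bin. The *test* for a forbidden set $F\subseteq\{0,1\}^q$ consists of the keys, tokens and blanks in Table I. There $\chi_F$ is the indicator of F, and $T=3J-1$.

**Table I. VM types**

| Type | Resource 1 | Resource 2 | Lifetime | Copies per batch |
|---|---|---|---|---|
| Resident $(i,v)$ | $Z+\beta_i+\sum_{\alpha:\alpha_i=v}\beta_\alpha$ | 0 | $hT$ | $k$ |
| Key | $Z+\beta_*+\sum_{\alpha\in F}\beta_\alpha$ | 1 | 1 | $2k$ |
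| α-token | $Z+\beta_\alpha$ | 1 | 1 | $(q-2\chi_F(\alpha))k$ |
| Blank | $Z$ | 1 | 1 | enough to give the test $2(c-q)k$ VMs |
| Gate | 0 | $2c+1$ | 1 | $2k$ |
| Spacer | 0 | $c+1$ | 1 | $2k$ |

Every count is k times a fixed nonnegative integer. Call the VMs that use resource 1 *items*. When at most c item sizes are added, no digit below Z carries. Hence any $c-1$ items fit in a bin, and no $c+1$ items do.

**Lemma 6.** Suppose that k residents of each type have been placed. The whole test for F can be added if and only if every bin holds exactly one resident for each coordinate, and the vector they record is outside F.

*Proof.* Residents and test together contain 2ck items. Their digit totals are 2k at ∗, 2k at each i, and 2qk at each α. Their total size is thus 2kC.

If they all fit, every bin has exactly c items and is exactly full. As there are no carries, its digit sums equal the digits of C. So it has one key and one resident for each coordinate. If its residents recorded some $\alpha\in F$, they would contribute q to digit α and the key would contribute one more. This exceeds the digit q of C.

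Conversely, give a bin with vector $a\notin F$ one key and $\operatorname{dist}(a,\alpha)-\chi_F(\alpha)$ tokens for each α, where dist is Hamming distance. These numbers are nonnegative. The bin now has at most $q+1+q2^q<c$ items. Add blanks until it has c, at which point its load is exactly C. The distances to α sum to qk over all bins, so this uses exactly the VMs of the test. ∎

**Making contents observable.** Give each test in the workload its own item types, and number all item types $0,\dots,M-1$. Replace the size x of type τ by $B^Mx+B^\tau$, and replace C by $B^M(C+1)-1$.

The added terms of at most c items sum to less than $B^M$, so exactly the same sets fit as before. A demand now identifies its type, and the utilization of a bin identifies all its items. We assume this change from here on.

### D. The Request Sequence

Round $t=0,1,\dots$ arrives at time tT and consists of J *blocks*:
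$$(G,\;L_t,\;Q_1,\;H),\quad(G,\;Q_2,\;H),\quad\dots,\quad(G,\;Q_J,\;H). \tag{3}$$
Here G is a batch of gates and H is a batch of spacers.

The *layer* $L_t$ contains the residents for the p variables of one state. It uses coordinates $(t\bmod h)p+1,\dots,(t\bmod h)p+p$. The batch $Q_j$ is the test that forbids every vector outside $\Phi_j$, with the layers read from oldest to newest. The workload has period hT.

In a given schedule, a test *passes* if all its VMs start at the same time. Let $s_t$ be the first start time in round t, and let $\delta_t=s_t-tT$ be its *lag*. Every VM of round t waits at least $\delta_t$.

### E. Lower Bound for Arbitrary Schedules

**Lemma 7.** If scale k is stable, the linear system has a run at scale k. If $h=1$ and there is no run, every schedule has slowdown at least $1+1/T$.

*Proof.* Consider a block whose first gate starts at time g. Its test cannot begin at time g. Otherwise, by the start order, all 2k gates would also start then, and they exhaust resource 2. So the test begins at some time $\tau\ge g+1$.

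The first spacer starts at a time $\eta\ge\tau$, with $\eta\ge\tau+1$ unless the test passes. The next gate cannot start at time η. Otherwise all 2k spacers would be active then, one per bin, leaving no room for it.

A block therefore takes at least two time units, and at least three unless its test passes. Summing over the round,
$$\delta_{t+1}\ge\delta_t+1-(\text{number of tests that pass in round }t). \tag{4}$$

Call round $t\ge h-1$ *intact* if all VMs of $L_{t-h+1},\dots,L_t$ are active when each of its tests begins. Suppose that $Q_j$ passes in an intact round. By Lemma 6, these layers record a window that obeys $\Phi_j$. The rules are disjoint, so at most one test passes. By (4),
$$\text{in an intact round, }\delta_{t+1}\ge\delta_t,\text{ with equality only if a test passes.} \tag{5}$$

If the round is not intact, one of those residents has left by the time a test begins. It started no earlier than $s_{t-h+1}$ and lived for hT time units. The next round begins at least one time unit after that test does. Thus
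$$\text{in any other round, }\delta_{t+1}\ge\delta_{t-h+1}+1. \tag{6}$$

Let $h=1$. A pass in an intact round yields a constant run, by Lemma 5(a). If there is no run, (5) and (6) give $\delta_{t+1}\ge\delta_t+1$ for all t. This proves both claims for depth 1.

Let $h=2$ and suppose that the lags are bounded. By (5) and (6), the integers $\min(\delta_t,\delta_{t+1})$ are nondecreasing. They therefore equal a constant $\delta^*$ for all $t\ge t_0$. In particular, $\delta_{t+1}=\delta^*$ for infinitely many $t>t_0$.

For any such t, (6) is impossible because $\delta_{t-1}\ge\delta^*$. So round t is intact, and (5) shows that $\delta_t=\delta^*$ and that a test passes. By downward induction, every round after $t_0$ is intact and has a passing test. By Lemmas 6 and 5(a), the layers from $L_{t_0}$ onward decode to a run. ∎

### F. Matching Schedules from SPANE

**Lemma 8.** Suppose that a greedy schedule begins a block at time g with only residents active. Suppose also that there are at most 2qk residents, counting any layer in this block. Then the gates and the layer start at time g, and the test begins at time $g+1$. The spacers all end at time $g+2$ if the test passes, and at time $g+3$ otherwise. At that time only residents remain.

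*Proof.* While fewer than $2k(c-1)$ items are active, some bin has at most $c-2$ items and has room in resource 1 for another. So the layer starts together with the gates.

When the gates leave, all but at most 2k VMs of the test start. Any others start one time unit later, since $2qk+2k\le2k(c-1)$. A bin holds at most c test VMs, so resource 2 has room for them and for a spacer. All spacers therefore start together with the last test VM. ∎

**Lemma 9.** If the linear system has a run at scale k, some SPANE network keeps every wait below T at that scale, under any tie-breaking.

*Proof.* Call a state *live* if it begins an infinite state sequence in which each window obeys some rule. Live states exist by Lemma 5(b). Declare a feasible placement *safe* as follows.

- A resident's placement is safe if the partial layer can still be completed to a live state. If an older layer is active, the two states must also obey a rule.
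- For a test VM, suppose that h layers are active and meet the condition of Lemma 6 for its test. A placement is then safe if it stays within the per-bin counts given in the proof of that lemma.
- In all other situations, every feasible placement is safe.

Consider any greedy schedule that makes safe placements. We show by induction that round t begins at time tT, when only the previous $h-1$ layers, if they exist, are active.

The new layer can be completed safely, since live states exist and, for $h=2$, each has a live successor. Once h layers are present, they obey exactly one rule, so exactly one test passes. By Lemma 8, the round takes $2+3(J-1)=T$ time units. The oldest layer leaves as the round ends.

The only exception is round 0 when $h=2$. There a test and the single layer contain at most $2k(c-1)$ items, so all tests pass and the round takes $2J\le T$ time units. This completes the induction, and every wait is below T.

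It remains to implement the safe placements. Utilizations reveal the items in each bin, and safety is unchanged when PMs are permuted. At fixed k, the safety of a PM's two actions is therefore a function of its utilization, the histogram of all PM utilizations, and the head demand.

Embed the finitely many possible PM utilizations as distinct standard basis vectors. Their mean is the normalized histogram. Give score 1 to safe actions and 0 to the others. Both maps have finite domains, so ReLU networks compute them exactly. ∎

### G. The Characterization

**Theorem 1.** Let $S\subseteq\mathbb N$.

(a) S is the stable set of a periodic workload if and only if it is an NL-set closed under multiples.

(b) S is the stable set of a periodic workload with a uniform gap if and only if it is eventually periodic and closed under multiples.

In both parts, the workload can have two resources, two lifetimes and $m_0=1$, so that the scale is the number of PMs. For this workload, each stable size has a SPANE network, depending on the size, whose waits are bounded by a constant independent of the size.

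*Proof.* Lemmas 2 and 3 give necessity. For sufficiency, apply the node version of construction (3) to the system of Lemma 4. Lemmas 7 and 9 show that its stable set is S. In part (b) the depth is 1, so Lemma 7 also gives the uniform gap. ∎

*Remark 3.* Let S be the set of composite numbers. Then $OPT(n)=O(n)$ for every composite m, and $OPT(n)=\Omega(n^2)$ for every prime m. Clusters of 4 and 9 PMs can each serve their share of the requests with bounded waits. Once they are merged behind one queue, no schedule can. The instability thus comes from the start order, since the merged cluster has enough capacity. By Theorem 1(b), no workload with this stable set has a uniform gap.

**Corollary 1.** Consider periodic workloads with $D=2$ and $m_0=1$. It is undecidable whether such a workload is stable at every $m\ge2$. Moreover, for every computable function f, some such workload $\mathcal W$ is stable for all $2\le m\le f(\mathcal W)$ and unstable at all large primes.

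*Proof.* Given a Turing machine $\mathcal M$, let S contain those $k\ge2$ for which k is composite or $\mathcal M$ does not halt on empty input within $\lfloor\log_2k\rfloor$ steps. This is an NL-set closed under multiples.

All our constructions are effective, so we can compute a workload with stable set S. It is stable at every $m\ge2$ if $\mathcal M$ never halts. Otherwise it is unstable at all large primes. This proves the first claim.

Stability at one size is decidable by Lemma 2. If the second claim failed for f, checking the sizes up to $f(\mathcal W)$ would decide the halting problem. ∎

## V. Limits on the Flexibility of SPANE

Lemma 9 chooses a network for each scale. We now show that a single network cannot always do the same job.

Let a and b be positive integers, neither dividing the other. Define two infinite families of scales:
$$K_a=\{k: a\mid k,\ b\nmid k\},\qquad K_b=\{k: b\mid k,\ a\nmid k\}.$$
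Note that $a\in K_a$ and $b\in K_b$.

**Workload.** Take the system of depth 1 with one register x and the two cases $k=ax$ and $k=bx$. Apply the PM version of construction (3). Then $m=2k$ and $T=5$, and all lifetimes are 1 or 5.

Order each layer so that it begins with the residents for $\sigma=0$, then those for $\sigma=1$, then those for $e_1=1$. Call this workload $\mathcal W_{a,b}$.

**Critical observation.** Suppose that every PM holds one gate and one σ-resident, and that the head VM is the first resident for $e_1=1$. Half the PMs have $\sigma=0$ and half have $\sigma=1$. The head demand and the empirical distribution are therefore the same at every scale.

By (2), rule $\Phi_1$ needs this VM on a PM with $\sigma=1$. Rule $\Phi_2$ needs it on a PM with $\sigma=0$.

**Theorem 2.** The workload $\mathcal W_{a,b}$ has the following properties.

(a) At every scale in $K_a\cup K_b$, some SPANE network keeps all waits below 5.

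(b) For every mean-pooled policy, there is a family $K\in\{K_a,K_b\}$ such that, at every scale in K, every VM of round t has expected wait at least $t/2$.

(c) For a SPANE network that breaks ties by lowest index, (b) holds with wait at least t.

*Proof.* Part (a) is Lemma 9.

For (b), suppose that a round begins at time $s_t\ge5t$ on an empty cluster. By Lemma 8, its layer starts at time $s_t$ and both tests begin by time $s_t+4$. The round is therefore intact, and at most one test passes. It lasts 5 time units if one does, and 6 otherwise. In either case the layer has left by the end of the round, and the next round has arrived. By induction, every round behaves in this way.

Let θ be the probability that the policy chooses a PM with $\sigma=1$ at the critical observation. By Definition 5, θ depends on neither k nor the past.

By Lemma 6, a test can pass only if each PM receives exactly one σ-resident. So a pass is possible only in a round where the critical observation occurred.

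Let $k\in K_a$. By Lemma 5(a), $Q_2$ cannot pass. The test $Q_1$ can pass only if the policy chose $\sigma=1$ at the critical observation. Given the past, each round thus lasts 6 time units with probability at least $1-\theta$. The same argument applies to $K_b$, with the tests exchanged. Hence
$$\mathbb E\,\delta_t\ge(1-\theta)t\quad(k\in K_a),\qquad \mathbb E\,\delta_t\ge\theta t\quad(k\in K_b). \tag{7}$$
One of the two coefficients is at least 1/2, which proves (b).

For (c), all PMs look identical when the layer begins, so PM 1 receives a resident with $\sigma=0$. At the critical observation, a tie between the two kinds of PM is therefore resolved in favor of $\sigma=0$. The scores do not depend on k. So (7) holds with a single $\theta\in\{0,1\}$. ∎

*Remark 4.* Take $a=2$ and $b=3$. A network with bounded expected waits on 4 PMs has unbounded expected waits on 6, 18, 30, … PMs. The correct action at one fixed observation keeps changing as m grows, so optimal strategies do not converge on this workload.

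*Remark 5.* This separation does not need a critical arrival rate. The expected round length on the bad family is at least 5.5. If rounds arrive every P time units, with $5\le P<5.5$, part (a) still holds, and part (b) holds with $(5.5-P)t$ in place of $t/2$.

*Remark 6.* Both theorems need the exact proportion of PMs to requests. If scale $k_0$ is stable, fewer than $k_0m_0$ spare PMs allow a schedule with bounded waits at any scale. It suffices to round the scale up to a multiple of $k_0$ and discard the surplus VMs.

## VI. Related Work

### A. VM Scheduling and Stability

Chan et al. [1] proved a lower bound on the wait of greedy algorithms at a fixed cluster size. Their evidence on size transfer is experimental, as is that of Sheng et al. [6]. Dynamic bin packing [7] measures the number of machines needed when nothing waits. When requests may overtake one another, the capacity region grows linearly with the number of identical servers [8], [9]. Theorem 1 describes how the dependence on size changes under the start order of DVAMP.

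Gamarnik and Katz [10] used counter machines to prove that stability of a multiclass queueing network under a given buffer priority policy is undecidable. Our model has a single queue and optimizes over all schedules. Each size is decidable, and undecidability arises only across sizes.

### B. Size Generalization

Xu et al. [11] observed that mean aggregation cannot distinguish a multiset from its duplicates. Theorem 2 rests on this fact. What it adds is an exactly replicated workload on which the lost information decides stability.

Yehudai et al. [12] showed that graph networks fitted on small graphs can fail on large ones. Levin et al. [13] identified transferability with continuity on a limit space, and Tahmasebi and Weber [14] studied the sample complexity of size generalization. Le and Weber [15] gave an obstruction for bounded-state graph networks with Lipschitz mean readout over repeated disjoint unions. Theorem 2 makes no assumption on continuity, state size or training. Mean-field convergence of optimal control is known under regularity conditions [16].

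### C. Sets Defined by Finite Systems

Theorem 1 follows the pattern of the characterization of first-order spectra by Jones and Selman [17]. The closest result in form is the characterization of periods of multidimensional shifts by Jeandel and Vanier [4]. As in their work, we use an aperiodic component to exclude degenerate solutions. Ours is (1), which adapts the multiplicative argument of Kari [3].

The digit encoding in Lemma 6 is the standard device of reductions to partition problems [5]. Blondin, Esparza and Jaax [18] showed that anonymous finite-state agents with broadcast compute exactly the NL predicates. In our construction, the shared queue takes the place of broadcast.

## VII. Conclusion

We determined which sets of scales can be stable for a replicated periodic DVAMP workload, and which can occur with a uniform throughput gap. On the workloads we construct, SPANE can keep waits bounded whenever any schedule can, provided that the network is chosen for the cluster size. No single mean-pooled policy has this guarantee, and no computable range of test sizes certifies stability at all larger ones.

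These are worst-case results and do not contradict the measurements in [1]. They show that a general guarantee of transfer or convergence needs a further assumption, such as spare PMs or independent random requests. Whether a fixed mean-pooled network can be asymptotically optimal for independent requests is not settled here.

## References

[1] T. P. Chan, Y. Cheng, Y. Zhu, X. Gao, and G. Chen, "Symmetry-preserving architecture for multi-NUMA environments (SPANE): A deep reinforcement learning approach for dynamic VM scheduling," *IEEE INFOCOM*, 2025. arXiv:2504.14946.

[2] J. Hartmanis, "On non-determinacy in simple computing devices," *Acta Informatica*, vol. 1, pp. 336–344, 1972.

[3] J. Kari, "A small aperiodic set of Wang tiles," *Discrete Mathematics*, vol. 160, pp. 259–264, 1996.

[4] E. Jeandel and P. Vanier, "Characterizations of periods of multidimensional shifts," arXiv:1303.2462, 2013.

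[5] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[6] J. Sheng et al., "Scalable reinforcement learning for virtual machine scheduling," arXiv:2503.00537, 2025.

[7] E. G. Coffman, M. R. Garey, and D. S. Johnson, "Dynamic bin packing," *SIAM Journal on Computing*, vol. 12, pp. 227–258, 1983.

[8] S. T. Maguluri, R. Srikant, and L. Ying, "Stochastic models of load balancing and scheduling in cloud computing clusters," *IEEE INFOCOM*, 2012.

[9] K. Psychas and J. Ghaderi, "On non-preemptive VM scheduling in the cloud," arXiv:1807.00851, 2018.

[10] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Annals of Applied Probability*, vol. 19, pp. 2008–2037, 2009.

[11] K. Xu, W. Hu, J. Leskovec, and S. Jegelka, "How powerful are graph neural networks?" *ICLR*, 2019.

[12] G. Yehudai, E. Fetaya, E. Meirom, G. Chechik, and H. Maron, "From local structures to size generalization in graph neural networks," *ICML*, 2021.

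[13] E. Levin, Y. Ma, M. Díaz, and S. Villar, "On transferring transferability: Towards a theory for size generalization," arXiv:2505.23599, 2025.

[14] B. Tahmasebi and M. Weber, "Dimension-free scaling laws for size generalization: An exponential separation," arXiv:2610.19279, 2026.

[15] T. Le and M. Weber, "On sparse graph limits for neural combinatorial optimization," arXiv:2611.01069, 2026.

[16] N. Gast, B. Gaujal, and J.-Y. Le Boudec, "Mean field for Markov decision processes: From discrete to continuous optimization," *IEEE Transactions on Automatic Control*, vol. 57, pp. 2266–2280, 2012.

[17] N. D. Jones and A. L. Selman, "Turing machines and the spectra of first-order formulas," *Journal of Symbolic Logic*, vol. 39, pp. 139–150, 1974.

[18] M. Blondin, J. Esparza, and S. Jaax, "Expressive power of broadcast consensus protocols," *CONCUR*, 2019.
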